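# Persistent Homology with Random Projections: The Optimal Dimension for the $k$-Distance in Positive Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many dimensions a random projection needs in order to preserve the positive-degree persistent homology of the $k$-distance. For any $n$ points, a Gaussian projection to $O(\varepsilon^{-2}\log\min\{n,\,n/(\varepsilon k)\})$ dimensions preserves it up to a factor $e^{\varepsilon}$, with constant probability. When $k$ is a fixed fraction of $n$, this dimension is bounded independently of $n$. The previous bound for arbitrary point sets was $O(\varepsilon^{-2}\log n)$.

The bound is optimal among linear maps drawn independently of the data, for small $\varepsilon$, large $n\ge 2k$ and large ambient dimension, with repeated points allowed. In degree zero the guarantee covers everything except the birth times of very long bars, for which a Gaussian projection can need $\Omega(\varepsilon^{-2}\log n)$ dimensions. We extend the upper bound to probability measures with finite moments and to distances of any exponent $q\ge1$. For $q\ge 2$ the dependence on $q$ is also optimal.

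**Keywords and phrases** Distance to measure, Persistent homology, Random projection, Lower bounds

## 1 Introduction

Persistent homology describes a point cloud through the topology of the sublevel sets of a distance function. A single stray point can change this description. For this reason Chazal, Cohen-Steiner and Mérigot [6] introduced the *distance to a measure*. For a set of $n$ points it becomes the *$k$-distance*, the root mean square distance to the $k$ nearest neighbours. To tolerate a fixed proportion of outliers, one takes $k$ proportional to $n$.

High-dimensional data are often reduced first by a random projection, as in the Johnson-Lindenstrauss lemma [8]. Such a map is linear and *oblivious*, meaning that it is drawn without looking at the data. Sheehy [13] and Lotz [11] proved that it preserves the persistent homology of the ordinary distance function, and Sheehy asked about the $k$-distance.

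Arya, Boissonnat and Dutta [1, Theorem 3] showed that all radii in the Čech filtration of the $k$-distance are preserved in dimension $O(\varepsilon^{-2}k\log(n/k))$. They obtained $O(\varepsilon^{-2}\log(n/k))$ under a non-degeneracy assumption on the ranks and singular values of sets of $k$ difference vectors. They asked whether this assumption can be relaxed, and whether general probability measures can be treated. Together with Lotz [2], they later proved an unconditional bound of $O(\varepsilon^{-2}\log n)$, with refinements for sets of small Gaussian width and for manifolds. This is the best published bound we know for arbitrary point sets, and it does not improve as $k$ grows.

**Our contribution:** We replace $\log n$ by $\log\min\{n,n/(\varepsilon k)\}$, for the ordinary Gaussian projection and with no assumption on the points. We also prove that no oblivious linear map does better.

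The method of [1, 2], which preserves the radius of every simplex, cannot give such a bound. We show that a Gaussian projection to $o(\varepsilon^{-2}\log n)$ dimensions can distort some of these radii. Our result says that the resulting damage to the barcode is confined to the birth times of very long bars in degree zero. The proof applies to general measures and general exponents.

The upper bound has two steps. First we discard a small mass of points, so that each remaining point belongs to few distorted pairs, and we compare the filtrations of what remains. This step adapts the everywhere-sparse distortion graphs and the robust Kirszbraun theorem of Makarychev, Makarychev and Razenshteyn [12].

Second, we restore the discarded points. In [12] their effect is charged to the cost of an optimal clustering, which gives an additive error. Wasserstein stability [5, 6] also gives an additive error. We need a multiplicative error at every scale. We obtain it by showing that a component of a sublevel set on which the discarded points matter is nearly contractible.

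Section 2 fixes notation and recalls the tools we use. The upper bounds are proved in Sections 3 and 4, and the lower bounds in Section 5. Section 6 lists open questions.

### 1.1 Results

Fix an exponent $q\ge1$. For a set $P$ of $n$ points in $\mathbb R^D$ and $1\le k\le n$, let

$$d_{P,k}(x)=\Big(\frac1k\sum_{p\in \mathrm{NN}_P^k(x)}\|x-p\|^q\Big)^{1/q},$$

where $\mathrm{NN}^k_P(x)$ consists of the $k$ points nearest to $x$. The usual $k$-distance is the case $q=2$. Throughout, points may be repeated and are counted with multiplicity. All constants are absolute, and in particular independent of $q$.

Let $H_j(P)$ be the degree-$j$ persistence module of the sublevel sets of $d_{P,k}$. For $L\ge2$, let $H_0^L(P)$ be the submodule of $H_0(P)$ formed by the classes that die when the scale is multiplied by $L$. Its barcode is obtained from that of $H_0(P)$ by dropping the infinite bar and replacing each finite bar $(b,b']$ by $(\max\{b,b'/L\},\,b']$. Thus it retains every finite death time, and the birth time of every bar with $b'\le Lb$.

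We say that a map $f$ **$(c,L)$-preserves** the persistent homology of $P$ if

- $H_j(P)$ and $H_j(f(P))$ are multiplicatively $c$-interleaved for every $j\ge1$, and
- $H_0^L(P)$ and $H_0^L(f(P))$ are multiplicatively $c$-interleaved.

A *Gaussian projection* is a $d\times D$ matrix $G$ with independent $\mathcal N(0,1/d)$ entries. Our main result is the following.

▶ **Theorem 1.** *There is a constant $C$ with the following property. Let $P$ be any set of $n$ points in $\mathbb R^D$, and let $1\le k\le n$, $q\ge1$, $L\ge2$ and $\varepsilon,\delta\in(0,1/2]$. If*

$$d\ \ge\ \frac{C}{\varepsilon^2}\,\log\Big(\frac1\delta\min\Big\{n,\ \frac nk\Big(\frac L\varepsilon\Big)^q\Big\}\Big),$$

*then with probability at least $1-\delta$ a Gaussian projection to $\mathbb R^d$ $(e^\varepsilon,L)$-preserves the persistent homology of $P$.*

Taking $q=2$ and $L=1/\varepsilon$ gives the bound in the abstract.

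The same definitions apply to the distance to a probability measure $\mu$ with mass parameter $m\in(0,1]$ (Section 2.1). The role of $f(P)$ is then played by the image measure $f_\#\mu$.

▶ **Theorem 2** (General measures). *Let $q,L,\varepsilon,\delta$ be as in Theorem 1, and let $m\in(0,1]$. Let $\mu$ be a Borel probability measure on $\mathbb R^D$ with a finite moment of order $\max\{q,2\}$. If*

$$d\ \ge\ \frac C{\varepsilon^{2}}\Big(\log\frac1{m\delta}+q\log\frac L\varepsilon\Big),$$

*then with probability at least $1-\delta$ a Gaussian projection to $\mathbb R^d$ $(e^\varepsilon,L)$-preserves the persistent homology of $\mu$, simultaneously for all mass parameters in $[m,1]$.*

Both theorems follow from a deterministic statement. Given a map $f$ and $a\ge1$, call a pair $(y,z)$ *good* if

$$a^{-1}\|y-z\|\le\|f(y)-f(z)\|\le a\|y-z\|,$$

and *bad* otherwise.

▶ **Theorem 3.** *Let $q\ge1$, $L\ge2$, $m\in(0,1]$ and $0<\gamma\le1/40$. Let $\mu$ be a Borel probability measure on $\mathbb R^D$ and $f:\mathbb R^D\to\mathbb R^d$ a Borel map, such that $\mu$ and $f_\#\mu$ have finite moments of order $\max\{q,2\}$. If*

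$$(\mu\otimes\mu)(\text{bad pairs})\le m^2\gamma^{3q+1}L^{-q},$$

*then $f$ $(ae^{88\gamma},L)$-preserves the persistent homology of $\mu$ with mass parameter $m$.*

The map need not be linear, and it may distort the bad pairs arbitrarily. So Theorem 3 applies to any random map that preserves each fixed distance with high enough probability.

The dimension in Theorem 1 is needed already in degree one.

▶ **Theorem 4** (Lower bound). *There are positive constants $c_0,C_0,\varepsilon_0,n_0$ with the following property. Let $q\ge2$, $0<\varepsilon\le\varepsilon_0$, $n\ge\max\{n_0,2k\}$ and $D\ge C_0\varepsilon^{-2}\log n$. Let $\Pi:\mathbb R^D\to\mathbb R^d$ be a random linear map. Suppose that for every $P$ with $k\le|P|\le n$, the modules $H_1(P)$ and $H_1(\Pi P)$ are $e^\varepsilon$-interleaved with probability at least $1/2$. Then*

$$d\ \ge\ \frac{c_0}{\varepsilon^{2}}\,\log\min\Big\{n,\ \frac{n}{k\varepsilon^q}\Big\}.$$

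Combining this with Theorem 1 for $L=2$ and $\delta=1/2$ gives the exact order.

▶ **Corollary 5.** *In the parameter range of Theorem 4, the least dimension in which an oblivious linear map preserves all positive-degree persistence modules up to a factor $e^\varepsilon$, with probability $1/2$, is $\Theta(\varepsilon^{-2}\log\min\{n,n/(k\varepsilon^q)\})$.*

Finally, $H_0^L$ cannot be replaced by $H_0$ in Theorem 1.

▶ **Theorem 6.** *Let $q=2$, $0<\varepsilon\le\varepsilon_0$, $n\ge n_0$ and $2\le k\le n/2$. There is a set $P$ of $n$ points in $\mathbb R^n$ such that, if $d\le c_0\varepsilon^{-2}\log n$, the following hold with probability at least $9/10$ for a Gaussian projection $G$ to $\mathbb R^d$. The modules $H_0(P)$ and $H_0(GP)$ are not $e^\varepsilon$-interleaved, and the radius of some vertex of the Čech filtration shrinks by a factor larger than $e^\varepsilon$.*

## 2 Background

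### 2.1 Distance to Measure

All measures below are finite Borel measures with a finite moment of order $\max\{q,2\}$. We write $|\nu|$ for the total mass of $\nu$, and $\nu\wedge\nu'$ for the largest measure below both $\nu$ and $\nu'$. Put

$$\Phi_\nu(x)=\Big(\int\|x-y\|^q\,d\nu(y)\Big)^{1/q}.$$

By Minkowski's inequality, $\Phi_\nu$ is convex and

$$|\Phi_\nu(x)-\Phi_\nu(x')|\ \le\ |\nu|^{1/q}\|x-x'\|\ \le\ \Phi_\nu(x)+\Phi_\nu(x').\tag{1}$$

In particular $\Phi_\nu$ attains its minimum.

▶ **Definition 7.** For a measure $\lambda$, let $\mathcal K(\lambda)$ be the set of probability measures $\nu\le\lambda$. Put

$$d_\lambda(x)=\inf_{\nu\in\mathcal K(\lambda)}\Phi_\nu(x),$$

with $d_\lambda=\infty$ if $|\lambda|<1$. The *distance to a probability measure $\mu$ with mass parameter $m$* is $d_{\mu/m}$.

For $q=2$ this is the variational form of the definition in [6]. If $\mu$ is uniform on $P$ and $m=k/n$, then $d_{\mu/m}=d_{P,k}$. The open sublevel sets are unions of open convex sets:

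$$X_\alpha(\lambda):=\{d_\lambda<\alpha\}=\bigcup_{\nu\in\mathcal K(\lambda)}B_\nu(\alpha),\qquad B_\nu(\alpha):=\{\Phi_\nu<\alpha\}.$$

We shall use the identity

$$\mathcal K(f_\#\lambda)=\{f_\#\nu:\nu\in\mathcal K(\lambda)\}.\tag{2}$$

It holds because a measure with density $g\le1$ with respect to $f_\#\lambda$ is the image of $(g\circ f)\lambda$.

### 2.2 Random Projections

For $v\ne0$, the variable $d\|Gv\|^2/\|v\|^2$ has the $\chi^2_d$ distribution. The first estimate below is the usual Chernoff bound. The second is a special case of [14, Corollary 3].

▶ **Lemma 8.** *There are constants $c_1,C_1>0$ such that, for all integers $h\ge1$ and $0<u\le1/2$,*

$$\mathbb P\big[\chi_h^2/h\notin[e^{-2u},e^{2u}]\big]\le 2e^{-u^2h/2},\tag{3}$$

$$\min\big\{\mathbb P[\chi_h^2\ge e^uh],\ \mathbb P[\chi_h^2\le e^{-u}h]\big\}\ge c_1e^{-C_1u^2h}.\tag{4}$$

We also use Kirszbraun's theorem [10]: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same Lipschitz constant.

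### 2.3 Persistent Homology

**Persistence modules.** Homology is taken over a fixed field. We write $H_j(\lambda)$ for the module $(H_j(X_\alpha(\lambda)))_{\alpha>0}$, and set

$$H_0^L(\lambda)_\alpha=\ker\big(H_0(X_\alpha(\lambda))\to H_0(X_{L\alpha}(\lambda))\big).$$

Modules $M,N$ are *$c$-interleaved* if there are natural maps $M_\alpha\to N_{c\alpha}$ and $N_\alpha\to M_{c\alpha}$ whose two composites are the structure maps. Their diagrams are then within bottleneck distance $\log c$ on the logarithmic scale [7]. By naturality, an interleaving of two modules $H_0$ restricts to an interleaving of their submodules $H_0^L$.

Call a morphism $\varphi:M\to N$ a *$c$-isomorphism* if, for every $\alpha$,

- each element of $\ker\varphi_\alpha$ vanishes in $M_{c\alpha}$, and
- the image in $N_{c\alpha}$ of each element of $N_\alpha$ lies in $\operatorname{im}\varphi_{c\alpha}$.

The following fact is standard; see [4].

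▶ **Lemma 9.** *If $\varphi:M\to N$ is a $c$-isomorphism, there are natural maps $\psi_\alpha:N_\alpha\to M_{c^2\alpha}$ such that $\psi\varphi$ and $\varphi\psi$ are structure maps.*

**Proof.** Given $z\in N_\alpha$, lift its image in $N_{c\alpha}$ to some $w\in M_{c\alpha}$. Let $\psi_\alpha(z)$ be the image of $w$ in $M_{c^2\alpha}$. Two lifts differ by an element of $\ker\varphi_{c\alpha}$, so the result does not depend on the lift. Linearity, naturality and the two identities follow. ◀

**Čech filtration.** The nerve of an indexed family of sets is the complex of its finite subfamilies with non-empty intersection. For any family of open convex sets, finite or not, the union and the nerve have isomorphic homology. The isomorphism is natural when the sets are enlarged [3, Theorem D]. Hence $H_j(\lambda)$ is the persistent homology of the nerves of $(B_\nu(\alpha))_{\nu\in\mathcal K(\lambda)}$.

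For a finite set $P$ it suffices to use the uniform measures on $k$-subsets. When $q=2$, this gives the weighted Čech filtration of [1, 2], with open balls.

## 3 Application to Persistent Homology

We first treat the case in which every point belongs to few bad pairs. The next lemma is a version for measures of [12, Theorems 3.3 and 5.2]. We include a proof because we need one point $x'$ to serve all measures $\nu$ at once.

▶ **Lemma 10.** *Let $0<\gamma\le1/40$. Let $\lambda_0$ be concentrated on a Borel set $\Omega$, and suppose that $\lambda_0\{z:(y,z)\text{ is bad}\}\le\gamma^{q+1}$ for every $y\in\Omega$. Put $a_2=a(1+4\gamma)^2$. Then for every $x\in\mathbb R^D$ there is $x'\in\mathbb R^d$ with*

$$\Phi_{f_\#\nu}(x')\le a_2\,\Phi_\nu(x)\qquad\text{for all }\nu\in\mathcal K(\lambda_0).$$

*Conversely, for every $x'\in\mathbb R^d$ there is $x\in\mathbb R^D$ with $\Phi_\nu(x)\le a_2\Phi_{f_\#\nu}(x')$ for all $\nu\in\mathcal K(\lambda_0)$.*

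**Proof.** We may assume $|\lambda_0|\ge1$. The hypothesis and the argument are symmetric in the two maps $y\mapsto y$ and $y\mapsto f(y)$, so we prove only the first claim. Put $\kappa=\gamma^q$ and $a_1=a(1+4\gamma)$.

*Variances.* Let $\omega\in\mathcal K(\lambda_0/\kappa)$. The bad partners of any $y\in\Omega$ have $\omega$-mass at most $\gamma$. Put $h(y)=\int\|y-z\|^2d\omega(z)$ and $S=\int h\,d\omega$.

For $y,y'\in\Omega$, the points $z$ that form good pairs with both have mass at least $1/2$. Each such $z$ satisfies $\|f(y)-f(y')\|^2\le2a^2(\|y-z\|^2+\|y'-z\|^2)$. Averaging over these $z$ gives

$$\|f(y)-f(y')\|^2\le4a^2\big(h(y)+h(y')\big).$$

The integral of the right side over the bad pairs is at most $8a^2\gamma S$. The good pairs contribute at most $a^2S$. Therefore

$$\iint\|f(y)-f(y')\|^2\,d\omega(y)\,d\omega(y')\le a^2(1+8\gamma)S\le a_1^2S.$$

The double integral is twice the variance of $f_\#\omega$, and $S$ is twice the variance of $\omega$. The latter variance is at most $\int\|y-x\|^2d\omega$. Hence the function

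$$\Psi_\omega(x')=\int\big(\|f(y)-x'\|^2-a_1^2\|y-x\|^2\big)\,d\omega(y)$$

is non-positive at the barycentre of $f_\#\omega$.

*A common point.* The function $\Psi_\omega(x')$ is convex in $x'$ and affine in $\omega$. Given $\omega_1,\dots,\omega_r\in\mathcal K(\lambda_0/\kappa)$, let $\omega$ range over their convex hull, and $x'$ over the convex hull of the barycentres of the $f_\#\omega_i$. The minimax theorem gives a point at which every $\Psi_{\omega_i}$ is non-positive. The sets $\{\Psi_\omega\le0\}$ are compact, so some $x'$ lies in all of them.

Let $E=\{y\in\Omega:\|f(y)-x'\|>a_1\|y-x\|\}$. Then $\lambda_0(E)<\kappa$. Otherwise the normalized restriction $\omega$ of $\lambda_0$ to $E$ would belong to $\mathcal K(\lambda_0/\kappa)$ and have $\Psi_\omega(x')>0$.

*The exceptional set.* Let $\nu\in\mathcal K(\lambda_0)$, $\rho=\Phi_\nu(x)$ and $y\in E$. At least half the mass of $\nu$ lies within distance $2\rho$ of $x$. Since $\kappa+\gamma^{q+1}<1/2$, some $z\in\Omega\setminus E$ with $\|z-x\|\le2\rho$ forms a good pair with $y$. So

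$$\|f(y)-x'\|\le a\|y-z\|+a_1\|z-x\|\le a_1(\|y-x\|+4\rho).$$

Thus $\|f(y)-x'\|\le a_1(\|y-x\|+4\rho\mathbf 1_E(y))$ for every $y\in\Omega$. Taking norms in $L^q(\nu)$ gives $\Phi_{f_\#\nu}(x')\le a_1(1+4\kappa^{1/q})\rho=a_2\rho$. ◀

To meet the hypothesis of Lemma 10 we must discard some mass. The next proposition, proved in Section 4, controls the effect of doing so.

▶ **Proposition 11.** *Let $0<\gamma\le1/40$, $L\ge2$ and $c=1+40\gamma$. Suppose that $\lambda_0\le\lambda$ and $|\lambda-\lambda_0|\le(\gamma^2/L)^q$. Then the inclusions $X_\alpha(\lambda_0)\subseteq X_\alpha(\lambda)$ induce $c$-isomorphisms $H_j(\lambda_0)\to H_j(\lambda)$ for all $j\ge1$, and $H_0^L(\lambda_0)\to H_0^L(\lambda)$.*

### 3.1 Proofs of Theorems 1, 2 and 3

**Proof of Theorem 3.** Let $\lambda=\mu/m$, and let $\lambda_0$ be its restriction to

$$\Omega=\big\{y:\ \lambda\{z:(y,z)\text{ is bad}\}\le\gamma^{q+1}\big\}.$$

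The bad pairs have $(\lambda\otimes\lambda)$-mass at most $\gamma^{3q+1}L^{-q}$. Markov's inequality gives $|\lambda-\lambda_0|\le(\gamma^2/L)^q$. The same bound holds for $|f_\#\lambda-f_\#\lambda_0|$.

Let $K_\alpha$ and $K'_\alpha$ be the nerves of the families $(B_\nu(\alpha))$ and $(B_{f_\#\nu}(\alpha))$, both indexed by $\nu\in\mathcal K(\lambda_0)$. Lemma 10 gives $K_\alpha\subseteq K'_{a_2\alpha}$ and $K'_\alpha\subseteq K_{a_2\alpha}$. By (2) and the nerve theorem, $H_j(\lambda_0)$ and $H_j(f_\#\lambda_0)$ are $a_2$-interleaved for every $j\ge0$.

Let $H$ stand for $H_0^L$, or for $H_j$ with $j\ge1$. We have maps

$$H(\lambda)\ \longleftarrow\ H(\lambda_0)\ \rightleftarrows\ H(f_\#\lambda_0)\ \longrightarrow\ H(f_\#\lambda).$$

The outer arrows are $c$-isomorphisms by Proposition 11. Reversing one of them by Lemma 9 and composing gives a natural map in each direction between $H(\lambda)$ and $H(f_\#\lambda)$. Each of these multiplies the scale by $c^2a_2$, and their composites are structure maps. Finally,

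$$c^2a_2=a(1+40\gamma)^2(1+4\gamma)^2\le ae^{88\gamma}.\qquad◀$$

**Proof of Theorem 2.** Take $a=e^{\varepsilon/2}$ and $\gamma=\varepsilon/176$, so that $ae^{88\gamma}=e^\varepsilon$. By (3) and Fubini's theorem, the expected $(\mu\otimes\mu)$-mass of the bad pairs is at most $2e^{-\varepsilon^2d/8}$. So the hypothesis of Theorem 3 fails with probability at most

$$2e^{-\varepsilon^2d/8}\,m^{-2}\,(176/\varepsilon)^{3q+1}L^q.$$

This is at most $\delta$ when $C$ is large. If the hypothesis holds for $m$, it holds for every larger mass parameter. ◀

**Proof of Theorem 1.** If the minimum is attained by its second term, apply Theorem 2 with $m=k/n$. Otherwise $d\ge C\varepsilon^{-2}\log(n/\delta)$. With $a$ and $\gamma$ as above, (3) and a union bound show that $P$ has no bad pair with probability at least $1-\delta$. Theorem 3 then applies. ◀

▶ **Remark 12.** For finite $P$ and $L\ge3$, at most $2n/k$ bars are altered in passing from $H_0(P)$ to $H_0^L(P)$. To see this, order the bars by birth as in the elder rule. To a bar born at scale $b$ at a point $x$, attach the closed ball of radius $2b$ about $x$. This ball contains at least $k/2$ points of $P$.

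Suppose it meets the ball of an earlier bar. Since $d_{P,k}$ is $1$-Lipschitz, it is at most $3b$ on the segment joining the two centres, so the later bar ends by scale $3b$. The bars that last beyond three times their birth scale therefore have pairwise disjoint balls.

## 4 Discarding a Small Mass

In this section we prove Proposition 11. We keep its hypotheses and write

$$\eta=(\gamma^2/L)^q,\qquad X_\alpha=X_\alpha(\lambda),\qquad Y_\alpha=X_\alpha(\lambda_0).$$

The ratio $d_{\lambda_0}/d_\lambda$ can be arbitrarily large. However, it is large at a point only if a large ball around that point holds barely one unit of mass. All measures in $\mathcal K(\lambda)$ that are relevant there must then almost coincide.

▶ **Lemma 13.** *Let $\alpha>0$ and let $W$ be a connected component of $X_{L\alpha}$. At least one of the following holds.*

*(a) $X_\alpha\cap W\subseteq Y_{c\alpha}$.*

*(b) There is a point $x_*$ that lies in $B_\nu(c\alpha)$ for every $\nu\in\mathcal K(\lambda)$ such that $B_\nu(\alpha)$ meets $W$.*

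**Proof.** Suppose that (a) fails. Choose $x_0\in W\setminus Y_{c\alpha}$ and $\nu_0\in\mathcal K(\lambda)$ with $\Phi_{\nu_0}(x_0)<\alpha$. Let $U$ be the closed ball of radius $R=L\alpha/\gamma$ about $x_0$.

*The ball has little mass.* We claim that $\lambda(U)<1+\eta$. If not, then $\lambda_0(U)\ge1$. The measure $\omega=\nu_0\wedge\lambda_0$ has mass at least $1-\eta$, and $(\lambda_0-\omega)(U)\ge1-|\omega|$. We can therefore complete $\omega$ to some $\nu\in\mathcal K(\lambda_0)$ by adding mass at most $\eta$ inside $U$. Then

$$\Phi_\nu(x_0)^q<\alpha^q+\eta R^q=(1+\gamma^q)\alpha^q\le(c\alpha)^q,$$

which contradicts $x_0\notin Y_{c\alpha}$.

*The component stays near $x_0$.* Call $(x,\nu)$ a *local pair* if $\nu\in\mathcal K(\lambda)$, $\|x-x_0\|\le R/2$ and $\Phi_\nu(x)<L\alpha$. By Markov's inequality, $\nu$ then has mass at most $(2L\alpha/R)^q=(2\gamma)^q$ outside $U$. For two local pairs $(x,\nu)$ and $(x',\nu')$ we get

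$$|\nu\wedge\nu'|\ \ge\ \nu(U)+\nu'(U)-\lambda(U)\ \ge\ 1-2(2\gamma)^q-\eta\ \ge\ 1-(5\gamma)^q.\tag{5}$$

This mass is at least $1/2$. Applying the second inequality of (1) to $\nu\wedge\nu'$ gives

$$\|x-x'\|\le2\big(\Phi_\nu(x)+\Phi_{\nu'}(x')\big).\tag{6}$$

Take $(x',\nu')=(x_0,\nu_0)$. It follows that every point of $X_{L\alpha}$ within distance $R/2$ of $x_0$ is within distance $4L\alpha<R/2$. So $W$ misses the sphere of radius $R/2$ about $x_0$. Being connected, it lies inside that sphere.

*A common point.* Let $x_*$ minimize $\Phi_{\nu_0}$. It lies in the convex set $B_{\nu_0}(\alpha)\subseteq W$. Let $\nu\in\mathcal K(\lambda)$ and $x\in B_\nu(\alpha)\cap W$. Both $(x,\nu)$ and $(x_*,\nu_0)$ are local pairs, so $\|x-x_*\|<4\alpha$ by (6).

Put $\tau=\nu-\nu\wedge\nu_0$ and $\tau_0=\nu_0-\nu\wedge\nu_0$. By (5), both have mass at most $(5\gamma)^q$. By (1), each of $\Phi_\tau$ and $\Phi_{\tau_0}$ changes by at most $h:=20\gamma\alpha$ between $x$ and $x_*$.

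Moreover, $\Phi_\tau(x)<\alpha$ and $\Phi_{\tau_0}(x_*)<\alpha$, and the function $t\mapsto(t+h)^q-t^q$ is non-decreasing for $t\ge0$. With $\Delta=(\alpha+h)^q-\alpha^q$, we obtain

$$\Phi_\tau(x_*)^q-\Phi_\tau(x)^q\le\Delta,\qquad \Phi_{\tau_0}(x)^q-\Phi_{\tau_0}(x_*)^q\le\Delta.$$

Now $\Phi_\nu^q=\Phi_{\nu_0}^q+\Phi_\tau^q-\Phi_{\tau_0}^q$ and $\Phi_{\nu_0}(x_*)\le\Phi_{\nu_0}(x)$. Hence

$$\Phi_\nu(x_*)^q\le\Phi_\nu(x)^q+2\Delta<2(\alpha+h)^q-\alpha^q\le(\alpha+2h)^q=(c\alpha)^q.$$

The last inequality is the convexity of $t\mapsto t^q$. This proves (b). ◀

**Proof of Proposition 11.** Fix $\alpha$, and assign to each component $W$ of $X_{L\alpha}$ a type, (a) or (b), that it satisfies.

Suppose $W$ has type (b). The union of the sets $B_\nu(c\alpha)$ named in Lemma 13 is star-shaped about $x_*$. So $X_\alpha\cap W$ lies in a contractible subset of $X_{c\alpha}$. Restricting the union to $\nu\in\mathcal K(\lambda_0)$ shows that $Y_\alpha\cap W$, if non-empty, lies in a contractible subset of $Y_{c\alpha}$.

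The groups $H_j(Y_\alpha)$ and $H_j(X_\alpha)$ are direct sums over the components $W$, and the map $\varphi_\alpha$ induced by inclusion respects the summands. We write $z=\sum_Wz_W$ accordingly.

*Kernels, for all $j\ge0$.* Let $\varphi_\alpha(z)=0$, so that $\varphi_\alpha(z_W)=0$ for every $W$. For type (a), the inclusion $Y_\alpha\cap W\subseteq Y_{c\alpha}$ factors through $X_\alpha\cap W$, so $z_W$ vanishes in $Y_{c\alpha}$. For type (b), it factors through a contractible set, so $z_W$ vanishes again. When $j=0$, this uses that the coefficients of $z_W$ sum to zero, which follows from $\varphi_\alpha(z_W)=0$. The kernel condition passes to the submodule $H_0^L$.

*Images, for $j\ge1$.* Let $z\in H_j(X_\alpha)$. Its summands of type (a) are carried by subsets of $Y_{c\alpha}$. Its summands of type (b) vanish in $X_{c\alpha}$. So the image of $z$ lies in $\operatorname{im}\varphi_{c\alpha}$.

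*Images, for $H_0^L$.* Let $z\in H_0(X_\alpha)$ vanish in $X_{L\alpha}$. Then the coefficients of each $z_W$ sum to zero, so the summands of type (b) vanish in $X_{c\alpha}$. The other summands define $w\in H_0(Y_{c\alpha})$ such that $\varphi_{c\alpha}(w)$ is the image of $z$.

Since $c\le2\le L$, the class $w$ has an image in $H_0(Y_{L\alpha})$, and this image lies in $\ker\varphi_{L\alpha}$. By the kernel statement at scale $L\alpha$, it vanishes in $Y_{cL\alpha}$. Hence $w\in H_0^L(\lambda_0)_{c\alpha}$. ◀

## 5 Lower Bounds

In this section $q\ge2$. Fix integers $1\le s\le k$ and $N\ge3$, and put $\theta=s/k$. For vectors $v=(v_1,\dots,v_N)$, let $P(v)$ consist of $k-s$ copies of the origin and $s$ copies of each $v_i$. Define

$$g_i(x)=\big((1-\theta)\|x\|^q+\theta\|x-v_i\|^q\big)^{1/q},\qquad \operatorname{rad}_v(I)=\min_x\max_{i\in I}g_i(x).$$

Let $K_\alpha(v)$ be the nerve of the $N$ convex sets $\{g_i<\alpha\}$. Its simplices are the sets $I$ with $\operatorname{rad}_v(I)<\alpha$.

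▶ **Lemma 14.** *Suppose that $s=k$ or $Ns\le k/4$. Then for every $v$, the modules $H_j(P(v))$ are isomorphic to the persistent homology modules of $K(v)$.*

**Proof.** Let $g=\min_ig_i$, so that $d_{P(v),k}\le g$. If $s=k$, the two functions are equal. Assume therefore that $Ns\le k/4$.

The two functions agree on the Voronoi cell

$$V=\{x:\|x\|\le\|x-v_i\|\text{ for all }i\}.$$

This is a closed convex set with the origin in its interior, so the radial retraction onto $V$ is continuous.

Let $F$ be either function, and let $x\notin V$. Some $v_i$ is closer to $x$ than the origin is. Hence there is a $k$-subset of $P(v)$, lying within distance $\|x\|$ of $x$, whose uniform measure $\nu$ satisfies $F(x)=\Phi_\nu(x)$ and $F\le\Phi_\nu$ everywhere. At least $3/4$ of the mass of $\nu$ is at the origin.

At $t=1$, the derivative of $t\mapsto\|tx-y\|^q$ equals $q\|x\|^q$ for $y=0$. It is at least $-q\|x\|^q$ whenever $\|x-y\|\le\|x\|$. So $\Phi_\nu(tx)^q$ has positive derivative at $t=1$, and $F(tx)<F(x)$ for $t$ slightly less than $1$.

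This holds at every point outside $V$, so $F$ decreases as a point moves radially towards $V$. Thus $\{g<\alpha\}\cap V$ is a deformation retract of both $\{g<\alpha\}$ and $\{d_{P(v),k}<\alpha\}$. The inclusion between these two sets is therefore a homotopy equivalence, and the nerve theorem finishes the proof. ◀

Let $\mathbf e=(e_1,\dots,e_N)$ be the standard basis of $\mathbb R^N$. Write $R_j>0$ for the common value of $\operatorname{rad}_{\mathbf e}(I)$ over the sets $I$ of size $j\in\{2,3\}$.

▶ **Lemma 15.** $\log(R_3/R_2)\ge\theta^{1/(q-1)}/72$.

**Proof.** By convexity and symmetry, some optimal centre for $I$ is a multiple of $\sum_{i\in I}e_i$. So $R_j^q=\min_rF_j(r)$, where

$$F_j(r)=(1-\theta)|r|^q+\theta\big(1-2r/\sqrt j+r^2\big)^{q/2}.$$

Let $r$ minimize $F_3$. Then $0\le r\le1/\sqrt3$, and $u=(1-2r/\sqrt3+r^2)^{1/2}$ lies in $[\sqrt{2/3},1]$. If $r<1/4$, the equation $F_3'(r)=0$ gives

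$$r^{q-1}\ge\theta u^{q-2}(1/\sqrt3-r)\ge\theta\,4^{-(q-1)}.$$

So $r\ge\theta^{1/(q-1)}/4$ in every case.

Now evaluate $F_2$ at $0.9r$. We have $0.9r\le e^{-r/18}r$. Since $0.9\sqrt2-2/\sqrt3>1/9$, we also have

$$1-\sqrt2\,(0.9r)+(0.9r)^2\le u^2-r/9\le(e^{-r/18}u)^2.$$

Hence $R_2^q\le F_2(0.9r)\le e^{-qr/18}R_3^q$, and the claim follows. ◀

For three vectors $w_1,w_2,w_3$, let $T(w_1,w_2,w_3)$ be the largest of the three edge radii $\operatorname{rad}_w(\{i,j\})$. The function $T$ is continuous and positively homogeneous of degree one. The next lemma shows that the degree-one barcode controls $T$ on every triple.

▶ **Lemma 16.** *Let $c\ge1$ satisfy $c^2R_2<R_3$. If $H_1(K(w))$ and $H_1(K(\mathbf e))$ are $c$-interleaved, then $R_2/c\le T(w_i,w_j,w_l)\le cR_2$ for all distinct $i,j,l$.*

**Proof.** For $\alpha\le R_2$, the complex $K_\alpha(\mathbf e)$ has no edges. For $R_2<\alpha\le R_3$ it is the complete graph, whose first Betti number is $\binom{N-1}2$.

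Let $cR_2<\alpha\le R_3/c$. The isomorphism $H_1(K_{\alpha/c}(\mathbf e))\to H_1(K_{c\alpha}(\mathbf e))$ factors through $H_1(K_\alpha(w))$, which therefore has dimension at least $\binom{N-1}2$. A complex on at most $N$ vertices has this property only if it is the complete graph on $N$ vertices, with no $2$-simplices. Letting $\alpha$ decrease to $cR_2$ gives the upper bound. It also shows that $K_{cR_2}(w)$ is a graph.

The map $H_1(K_{R_2/c}(w))\to H_1(K_{cR_2}(w))$ is induced by an inclusion of graphs, so it is injective. It factors through $H_1(K_{R_2}(\mathbf e))=0$. Hence $K_{R_2/c}(w)$ has no cycle, and every triple has an edge of radius at least $R_2/c$. ◀

### 5.1 Proofs of Theorems 4 and 6

The next proof separates the length of a random vector from its direction, in the spirit of the Johnson-Lindenstrauss lower bound of Kane, Meka and Nelson [9].

**Proof of Theorem 4.** Take $\varepsilon_0\le300^{-2}$, and put

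$$\Lambda=\min\Big\{n,\frac n{k\varepsilon^q}\Big\}=\frac nk\cdot\min\{k,\varepsilon^{-q}\}.$$

Since $\Lambda\ge\min\{n_0,\varepsilon_0^{-2}\}$, we may assume that $\Lambda$ exceeds any fixed constant.

*Parameters.* If $n/k\ge\sqrt\Lambda$, take $s=k$ and $N=\lfloor n/k\rfloor$. Otherwise $\min\{k,\varepsilon^{-q}\}\ge\sqrt\Lambda$, and we take

$$s=\lceil(300\varepsilon)^{q-1}k\rceil,\qquad N=\lfloor k/(4s)\rfloor.$$

Here $(300\varepsilon)^{q-1}\le\varepsilon^{q/4}$, so $k/(4s)\ge\min\{k,\varepsilon^{-q/4}\}/8\ge\Lambda^{1/8}/8$.

In both cases $N\ge\lfloor\Lambda^{1/8}/8\rfloor\ge3$, the set $P(v)$ has between $k$ and $n$ points, and Lemma 14 applies. Moreover $\theta^{1/(q-1)}\ge300\varepsilon$. Lemma 15 then gives $c^2R_2<R_3$ for $c=e^{2\varepsilon}$.

*A random instance.* Let $v_1,\dots,v_N$ be independent $\mathcal N(0,I/D)$ vectors in $\mathbb R^D$, independent of $\Pi$. By (3) and the bound on $D$, with probability at least $9/10$ all distances among $0,v_1,\dots,v_N$ are within a factor $e^\varepsilon$ of those among $0,e_1,\dots,e_N$. For such $v$, Kirszbraun's theorem gives

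$$e^{-\varepsilon}\operatorname{rad}_{\mathbf e}(I)\le\operatorname{rad}_v(I)\le e^\varepsilon\operatorname{rad}_{\mathbf e}(I)\qquad\text{for all }I.$$

So $K(v)$ and $K(\mathbf e)$ are $e^\varepsilon$-interleaved.

We have $\Pi P(v)=P(\Pi v)$. For each such $v$, the hypothesis and Lemma 14 show that $H_1(K(\Pi v))$ and $H_1(K(\mathbf e))$ are $c$-interleaved with probability at least $1/2$. By Lemma 16, with probability at least $9/20$ over $v$ and $\Pi$,

$$T(\Pi v_{3i-2},\Pi v_{3i-1},\Pi v_{3i})\in[R_2/c,\ cR_2]\qquad\text{for all }1\le i\le\lfloor N/3\rfloor.\tag{7}$$

*Anti-concentration.* Now fix $\Pi$. The events in (7) are independent. Each triple of images has the law of $(\Sigma^{1/2}\xi_1,\Sigma^{1/2}\xi_2,\Sigma^{1/2}\xi_3)$, where $\Sigma=\Pi\Pi^\top/D$ and $\xi=(\xi_1,\xi_2,\xi_3)$ is a standard Gaussian vector in $\mathbb R^{3d}$. By homogeneity, its $T$-value is $\|\xi\|Z$, where $Z$ depends only on $\xi/\|\xi\|$ and so is independent of $\|\xi\|$.

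Given $Z$, the event in (7) is either impossible or confines $\|\xi\|^2$ to an interval whose endpoints have ratio $c^4=e^{8\varepsilon}$. Such an interval misses one of $[0,3de^{-5\varepsilon}]$ and $[3de^{5\varepsilon},\infty)$. By (4), each event therefore fails with probability at least

$$p=c_1\exp(-75C_1\varepsilon^2d).$$

Averaging over $\Pi$ gives $9/20\le(1-p)^{\lfloor N/3\rfloor}$, and so $p\lfloor N/3\rfloor\le1$. Hence

$$75C_1\varepsilon^2d\ \ge\ \log\big(c_1\lfloor N/3\rfloor\big)\ \ge\ \tfrac1{10}\log\Lambda$$

once $\Lambda$ is large enough. ◀

**Proof of Theorem 6.** Let $P$ consist of $k-1$ copies of the origin and the points $e_1,\dots,e_{n-k+1}$. For $q=2$, the squared radius of the vertex given by a $k$-subset is the variance of that subset. The minimum of $d_{P,k}^2$ is the least such variance.

Every $k$-subset contains some number $j\ge1$ of basis vectors, and its variance is then $j(k-1)/k^2$. So the infinite bar of $H_0(P)$ is born at $b=\sqrt{k-1}/k$.

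After projection, the vertex formed by the copies of the origin and $e_i$ has radius $b\|Ge_i\|$. The variables $d\|Ge_i\|^2$ are independent and have the $\chi_d^2$ distribution. By (4),

$$\mathbb P\big[\min_i\|Ge_i\|\ge e^{-\varepsilon}\big]\le\big(1-c_1e^{-4C_1\varepsilon^2d}\big)^{n/2}\le1/10,$$

provided that $c_0\le1/(8C_1)$ and $n_0$ is large. Outside this event, some vertex of radius $b$ shrinks by a factor larger than $e^\varepsilon$. The infinite bar of $H_0(GP)$ is then born before $e^{-\varepsilon}b$, which rules out an $e^\varepsilon$-interleaving. ◀

## 6 Future Work

Three questions remain.

**Small exponents.** Theorem 1 holds for all $q\ge1$, while Theorem 4 requires $q\ge2$. Is the term $\log(1/\varepsilon)$ necessary for $q=1$?

**Non-linear oblivious maps.** Theorem 3 does not use linearity, but our lower bound does. Can a non-linear map, drawn independently of the data, achieve a smaller order of dimension?

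**Individual point sets.** Corollary 5 concerns the worst case. Is there a geometric parameter of $P$ and $k$ that determines, up to constants, the dimension a Gaussian projection needs for that particular set?

## References

1. S. Arya, J.-D. Boissonnat and K. Dutta. Persistent homology with dimensionality reduction: $k$-distance vs Gaussian kernels. Preprint hal-01950051v1, 2018.
2. S. Arya, J.-D. Boissonnat, K. Dutta and M. Lotz. Dimensionality reduction for $k$-distance applied to persistent homology. *Journal of Applied and Computational Topology*, 5(4):671–691, 2021.
3. U. Bauer, M. Kerber, F. Roll and A. Rolle. A unified view on the functorial nerve theorem and its variations. *Expositiones Mathematicae*, 2023. arXiv:2203.03571.
4. U. Bauer and M. Lesnick. Induced matchings and the algebraic stability of persistence barcodes. *Journal of Computational Geometry*, 6(2), 2015. arXiv:1311.3681.
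5. M. Buchet, F. Chazal, S. Y. Oudot and D. R. Sheehy. Efficient and robust persistent homology for measures. *Computational Geometry*, 58:70–96, 2016.
6. F. Chazal, D. Cohen-Steiner and Q. Mérigot. Geometric inference for probability measures. *Foundations of Computational Mathematics*, 11(6):733–751, 2011.
7. F. Chazal, V. de Silva, M. Glisse and S. Oudot. *The Structure and Stability of Persistence Modules*. Springer, 2016.
8. W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.
9. D. Kane, R. Meka and J. Nelson. Almost optimal explicit Johnson-Lindenstrauss families. In *Proc. APPROX-RANDOM*, 2011.
10. M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22:77–108, 1934.
11. M. Lotz. Persistent homology for low-complexity models. *Proceedings of the Royal Society A*, 2019. arXiv:1709.01037.
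12. K. Makarychev, Y. Makarychev and I. Razenshteyn. Performance of Johnson-Lindenstrauss transform for $k$-means and $k$-medians clustering. In *Proc. STOC*, 2019. arXiv:1811.03195.
13. D. R. Sheehy. The persistent homology of distance functions under random projection. In *Proc. Symposium on Computational Geometry*, 2014.
14. A. R. Zhang and Y. Zhou. On the non-asymptotic and sharp lower tail bounds of random variables. *Stat*, 2020. arXiv:1810.09006.
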